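# Covariation of Asset Prices under Arbitrary Exogenous Sampling – Minimax Rates and Efficient Spot Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the covariation of a continuous semi-martingale can be estimated from noisy prices when nothing is assumed about the spacing of the exogenous observation times. The drift is bounded, and the spot covariance matrix is bounded and uniformly positive definite. The noise is exogenous, independent across assets and finitely dependent, with known covariances and non-degenerate correlations. Its variances may change from quote to quote or vanish. To each observation scheme and each pair of assets we attach an explicit measure on the trading day. For every scheme and sample size, this measure gives the minimax risks of the spot and the integrated covariance over Hölder classes, up to constants that do not depend on the scheme. We then construct a local method of moments estimator of the spot covariance matrix. It obeys a stable central limit theorem on undersmoothed windows with diverging information, provided the noise is Gaussian or not too small. Its variance is the Gaussian efficiency bound for the window. For stationary noise with a fixed law, the noise covariances can be estimated at no cost. Examples show that (i) trading bursts allow rates faster than $n^{1/8}$, (ii) liquidity dry-ups can make the rate for the integrated covariance depend on the smoothness of volatility, and (iii) under multifractal trading, a covariance can have a strictly slower optimal rate than both variances.

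## 1 Introduction

Quotes arrive in bursts separated by silence, and different assets burst at different times. Bibinger, Hautsch, Malec and Reiß (2017), henceforth BHMR, document this for Nasdaq stocks. They ask for an estimator of the spot covariance matrix that makes optimal use of such data. Their local method of moments (LMM) theory, however, treats observation times that are quantiles of distributions with Hölder densities, with sample sizes of a common order and noise of a fixed size. Such times are locally equidistant. In this paper, we drop all conditions on the spacing of the times and find out what then replaces the sample size.

Our results connect two strands of literature. The first concerns efficiency. Gloter and Jacod (2001) and Reiß (2011) treat one noisy asset. Bibinger et al. (2014) introduce the LMM and show that, for smooth schemes, noise makes non-synchronicity asymptotically immaterial. Holtz (2018) proves the matching convolution theorem, again for positive Hölder sampling densities. Likelihood methods are studied by Ogihara and Yoshida (2014) without noise, and by Shephard and Xiu (2017) and Ogihara (2018) with noise, under limit conditions on the scheme. Optimal spot rates for equidistant data are due to Munk and Schmidt-Hieber (2010) and Hoffmann et al. (2012). For parametric Gaussian fields, the preprint arXiv:2612.19977 bounds the information from above for any design, with matching results for sufficiently regular designs.

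The second strand constructs estimators that tolerate irregular times. It includes Hayashi and Yoshida (2005), the refresh-time kernels of Barndorff-Nielsen et al. (2011), and the pre-averaging estimators of Christensen et al. (2013) and Koike (2014). These papers analyze particular estimators. To our knowledge, neither strand gives the best possible accuracy for a general noisy and non-synchronous scheme.

We make three contributions. First, we define an *information measure* for each pair of assets. Theorem 1 shows that it determines the minimax risks of the spot and the integrated covariance for every finite scheme, up to scheme-free constants. Second, we extend the LMM to general schemes. Theorem 2 gives a stable central limit theorem under diverging information, undersmoothing and a condition on non-Gaussian noise. Neither the scheme nor its information has to converge after rescaling, and different entries may have different rates. Third, we compute the rates for bursts, dry-ups and multifractal trading, where the conclusions familiar from smooth schemes fail.

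We do not treat price jumps, endogenous times, or noise that is endogenous or dependent across assets. For the integrated covariance we obtain the rate but not a sharp constant.

Section 2 introduces the information measure. Section 3 contains the model, the estimator and the main results. Section 4 works out two families of schemes, and Section 5 concludes. All proofs are in the Appendix.

## 2 Observation Schemes and Their Information Content

A *scheme* specifies, for each asset $p=1,\dots,d$, deterministic times $0\le t_0^{(p)}<\dots<t_{n_p}^{(p)}\le1$ and noise variances $\eta_i^{(p)}\ge0$. Random schemes independent of the prices and the standardized noise are covered by conditioning. Allowing small variances is relevant, since BHMR report an average noise-to-signal ratio of only 1.5 per observation.

Let $\Omega_p$ be the covariance matrix of the returns of a standard Brownian motion observed on the scheme of asset $p$ with uncorrelated noise. It is tridiagonal, with

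$$
(\Omega_p)_{ii}=t_i^{(p)}-t_{i-1}^{(p)}+\eta_i^{(p)}+\eta_{i-1}^{(p)},\qquad(\Omega_p)_{i,i+1}=-\eta_i^{(p)}.
$$

Put $G_p(t,u)=(\Omega_p^{-1})_{ij}$ for $t\in(t_{i-1}^{(p)},t_i^{(p)}]$ and $u\in(t_{j-1}^{(p)},t_j^{(p)}]$, and $G_p(t,u)=0$ elsewhere. The **information measure** of the pair $(p,q)$, where $p=q$ is allowed, is

$$
m_{pq}(dt)=\Big(\int_0^1G_p(t,u)\,G_q(t,u)\,du\Big)dt. \tag{1}
$$

For an interval $W$, let $M_{pq}(W)$ be the total mass of (1) when it is computed from the quotes in $W$ only. Without noise, $M_{pq}(W)=\sum|I\cap J|^2/(|I||J|)$, summed over the return intervals $I$ and $J$ of the two assets in $W$.

The measure can be interpreted as a count. Let $\mu_p$ place mass $1/\eta_i^{(p)}\in(0,\infty]$ at $t_i^{(p)}$. Starting from the left endpoint $T_0$ of $W$, define the *noise-adjusted refresh times*

$$
T_k=\min\Big\{t>T_{k-1}:\ (t-T_{k-1})\min_{r\in\{p,q\}}\mu_r\big((T_{k-1},t]\big)\ge1\Big\}. \tag{2}
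$$

Thus we wait until, for both assets, averaging the new quotes reduces the noise variance to the elapsed time. Without noise, these are the usual refresh times. Let $N=N_{pq}(W)$ be the number of times $T_k$, $k\ge1$, in $W$. We call $I_k=(T_{k-1},T_k]$, $k\le N$, the complete cells. The part of $W$ after $T_N$ is the incomplete cell $I_{N+1}$.

**Proposition 1.** *Let $\ell$ be the length of the shortest complete cell, with $\ell=|W|$ if there is none. There are absolute constants $c,C>0$ such that, for every scheme and every interval $W$,*

$$
|M_{pq}(W)-m_{pq}(W)|\le4,\qquad
\frac{c\,(N_{pq}(W)+1)}{\log(2|W|/\ell)}\le M_{pq}(W)+1\le C\,(N_{pq}(W)+1).
$$

## 3 Estimation of Spot and Integrated Covariances

### 3.1 Setup and Assumptions

On a filtered probability space with $\sigma$-field $\mathcal F$ and the usual conditions, the efficient log-price is

$$
X_t=X_0+\int_0^tb_u\,du+\int_0^t\sigma_u\,dB_u,\qquad\Sigma_t=\sigma_t\sigma_t^\top .
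$$

We observe

$$
Y_i^{(p)}=X^{(p)}_{t_i^{(p)}}+\big(\eta_i^{(p)}\big)^{1/2}\xi_i^{(p)},\qquad i=0,\dots,n_p,\quad p=1,\dots,d .
$$

Write $E_d$ for the identity matrix, $\|\cdot\|$ for the operator norm and $\langle A,H\rangle=\operatorname{tr}(AH)$. Fix $\Lambda\ge3$ and an integer $R\ge0$.

**Assumption 1.** The processes $b$ and $\sigma$ are progressively measurable, $\|b_t\|\le\Lambda$, and $\Lambda^{-1}E_d\le\Sigma_t\le\Lambda E_d$.

**Assumption 2.** The sequences $\xi^{(1)},\dots,\xi^{(d)}$ are independent of each other and of $\mathcal F$. Each is $R$-dependent and centered, with unit variances and fourth moments at most $\Lambda$. Its correlation matrix $\Gamma_p$ has spectrum in $[\Lambda^{-1},\Lambda]$.

Leverage effects and volatility jumps are allowed. Compared with BHMR, we need neither stationarity nor eight moments of the noise. On the other hand, we bound its whole spectrum from below, and not only its long-run variance. The noise covariances are known except in Corollary 1.

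### 3.2 Local Method of Moments on a General Scheme

Stack the returns of all assets in a vector $y$. Let $L$ map $f\in L^2([0,1];\mathbb R^d)$ to the integrals of its $p$-th component over the return intervals of asset $p$, for all $p$. Write the noise part of $y$ as $D\xi$, so that $D$ takes differences of the scaled noise, and put $\Gamma=\operatorname{diag}(\Gamma_p)$. If $\Sigma_t\equiv S$ and $b=0$, then $y$ has covariance matrix

$$
\Omega(S)=LSL^*+D\Gamma D^\top .
$$

An entry of $LSL^*$ is $S^{(pq)}$ times the length of the overlap of two return intervals.

To estimate $\Sigma_s$, form these objects from the quotes in a window $W\ni s$. For symmetric $H,H'$, the Gaussian Fisher information is

$$
\mathcal I_S(H,H')=\tfrac12\operatorname{tr}\big(\Omega(S)^{-1}LHL^*\,\Omega(S)^{-1}LH'L^*\big).
$$

We also regard $\mathcal I_S$ as an operator on symmetric matrices. Let $\hat\Sigma(S)$ be the symmetric solution of the linear equations

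$$
\mathcal I_S\big(\hat\Sigma(S),H\big)=\tfrac12\operatorname{tr}\Big(\Omega(S)^{-1}LHL^*\,\Omega(S)^{-1}\big(yy^\top-D\Gamma D^\top\big)\Big)\quad\text{for all symmetric }H. \tag{3}
$$

These are the scoring equations of Anderson (1973). For locally equidistant times, a sine basis approximately separates the frequencies, which leads to the weight matrices of BHMR. Equation (3) does not need such a basis.

Let $M_*=\min_{p,q}M_{pq}(W)$. Round the entries of the pre-estimator $\hat\Sigma(E_d)$ to multiples of $M_*^{-1/4}$, following Le Cam's discretization device. Call the result $\tilde S$, and replace it by $E_d$ if it is not positive definite. The final estimator is

$$
\hat\Sigma_s=\hat\Sigma(\tilde S). \tag{4}
$$

### 3.3 Minimax Rates and Asymptotic Properties

Fix a scheme and $\Gamma$. For $\alpha\in(0,1]$, let $\mathcal P_\alpha$ consist of all models that satisfy Assumptions 1 and 2 and

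$$
\mathbb E\|\Sigma_t-\Sigma_u\|\le\Lambda|t-u|^\alpha\quad\text{for all }t,u.
$$

Semi-martingale volatility corresponds to $\alpha=1/2$. Let $\mathcal P_0$ be the class without the last condition. For a probability measure $\nu$ on $[0,1]$, the minimax risk over all estimators $T$ is

$$
\mathcal R_\alpha^{pq}(\nu)=\inf_T\sup_{\mathcal P_\alpha}\mathbb E\Big|T-\int\Sigma_t^{(pq)}\,\nu(dt)\Big| .
$$

The spot covariance corresponds to $\nu=\delta_s$ and the integrated covariance to Lebesgue measure $\nu=\mathrm{Leb}$. Let $\|f\|_\alpha$ be the sum of the supremum norm and the $\alpha$-Hölder seminorm.

**Theorem 1.** *The following holds for every scheme, all $p,q$, all $s\in[0,1]$ and all $\alpha\in(0,1]$, with constants that depend only on $d$, $\Lambda$ and $R$. For $\nu=\delta_s$ and for $\nu=\mathrm{Leb}$,*

$$
\mathcal R_\alpha^{pq}(\nu)\asymp\omega(\nu):=\sup\Big\{\int f\,d\nu:\ \|f\|_\alpha\le1,\ \int f^2\,dm_{pq}\le1\Big\}. \tag{5}
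$$

*More explicitly,*

$$
\mathcal R_\alpha^{pq}(\delta_s)\asymp\inf_{h>0}\Big\{h^\alpha+\big(1+m_{pq}([s-h,s+h])\big)^{-1/2}\Big\}. \tag{6}
$$

*Without smoothness, and with $I_1,\dots,I_{N+1}$ the cells of $[0,1]$,*

$$
\mathcal R_0^{pq}(\mathrm{Leb})\asymp\Big(\sum_{k=1}^{N+1}|I_k|^2\Big)^{1/2}. \tag{7}
$$

The quantity $\omega(\nu)$ is the modulus of continuity of a Gaussian regression with design measure $m_{pq}$; see Donoho (1994). Noise, gaps, clustering and non-synchronicity therefore affect the rates through this one measure. In particular, a fixed number of further assets, however liquid, improves the risk by at most a constant factor.

We turn to the estimator (4). Consider a fixed process $X$ and a sequence of schemes and noise arrays. Let $W_n\ni s$ be closed windows of length $h_n\to0$. Let $A_n\ne0$ be deterministic symmetric matrices, which select the linear combination of interest. Put $d_*=d(d+1)/2$ and

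$$
v_n(S)=\langle A_n,\mathcal I_S^{-1}A_n\rangle,\qquad
\bar v_n=\sum_{p,q}\frac{(A_n^{(pq)})^2}{M_{pq}(W_n)},\qquad
\kappa_n=\max_{p,q}\frac{N_{pq}(W_n)+1}{M_{pq}(W_n)}.
$$

**Theorem 2.** *Grant Assumptions 1 and 2 with $\Lambda$ and $R$ fixed. Suppose that*

*(a) $M_*\to\infty$;*

*(b) $\kappa_n^{d_*}\|A_n\|\sup_{t\in W_n}\|\Sigma_t-\Sigma_s\|=o_P(\bar v_n^{1/2})$;*

*(c) the noise is Gaussian, or $h_n/\eta_{\min}=o(M_*)$, where $\eta_{\min}$ is the smallest noise variance in $W_n$.*

*Then $v_n(\Sigma_s)\asymp\bar v_n$, $v_n(\tilde S)/v_n(\Sigma_s)\to1$ in probability, and*

$$
v_n(\tilde S)^{-1/2}\,\big\langle A_n,\hat\Sigma_s-\Sigma_s\big\rangle\longrightarrow\mathbf N(0,1) \tag{8}
$$

*$\mathcal F$-stably, with a limit independent of $\mathcal F$.*

Condition (b) is an undersmoothing condition, which we discuss in Section 3.4. Condition (c) covers the absence of noise. Given (a), it also holds whenever the noise variances are bounded away from zero.

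For noise with a fixed stationary law, no knowledge of that law is needed. Let $\hat c_j^{(p)}=n_p^{-1}\sum_i\Delta_iY^{(p)}\Delta_{i+j}Y^{(p)}$ be the autocovariances of the returns $\Delta_iY^{(p)}$ over the whole day. Estimate the noise autocovariances by

$$
\hat\gamma_u^{(p)}=-\sum_{j=u+1}^{R+1}(j-u)\,\hat c_j^{(p)},\qquad u=0,\dots,R.
$$

**Corollary 1.** *Suppose in addition that each noise sequence is stationary, with positive variance and a law that does not depend on $n$. In (3), use $\hat\gamma$ to center $yy^\top$. In $\Omega(S)$, use $\hat\gamma$ rounded to the same grid as $\tilde S$, computing the grid with unit noise variances. Then (8) holds under (a) and (b).*

The estimator may be defined arbitrarily if the estimated matrices are not positive definite. The next result shows that the variance in (8) is the efficiency bound for the window.

**Proposition 2.** *Let $b=0$, let the noise be Gaussian, and let the spot covariance be constant and deterministic. Assume (a). Fix a positive definite $\Sigma$ and put $\Sigma_{n,u}=\Sigma+u\,v_n(\Sigma)^{-1/2}\mathcal I_\Sigma^{-1}A_n$. Then all estimators $T_n$ based on the returns in $W_n$ satisfy*

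$$
\lim_{K\to\infty}\liminf_{n\to\infty}\sup_{|u|\le K}v_n(\Sigma)^{-1}\,\mathbb E_{\Sigma_{n,u}}\big(T_n-\langle A_n,\Sigma_{n,u}\rangle\big)^2\ge1 .
$$

### 3.4 Choice of Inputs

The estimator (4) needs no block length or spectral cut-off. Its only smoothing parameter is the window. Suppose that $\sup_{t\in W_n}\|\Sigma_t-\Sigma_s\|=O_P(h_n^\alpha)$, as is the case under the volatility assumption of BHMR. For the single entry $(p,q)$, condition (b) then follows from

$$
\kappa_n^{d_*}\,h_n^\alpha\,M_{pq}(W_n)^{1/2}\to0 .
$$

Given $\alpha$, the left-hand side can be computed from the scheme. The factor $\kappa_n$ is mild. If each asset has $O(n)$ quotes and the noise variances are at least a fixed power of $1/n$, then Proposition 1, (a) and $\ell\ge1/\mu_p(W_n)$ give $\kappa_n=O(\log n)$, however the times are placed.

## 4 Two Irregular Schemes

In this section, all noise variances equal a fixed $\eta>0$, the times are $t_i^{(p)}=F_p^{-1}(i/n)$ for distribution functions $F_p$, and $\alpha\in(0,1]$. Constants may depend on these quantities.

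### 4.1 Bursts and Dry-Ups

Spot covariances are of most interest around events such as flash crashes, when trading activity may explode or vanish.

**Corollary 2.** *Let $s\in(0,1)$, and let each $F_r$ have a density of exact order $|t-s|^{\beta_r}$ on $[0,1]$, with $\beta_r>-1$. Put $\beta=\max(\beta_p,\beta_q)$. Then*

$$
\mathcal R_\alpha^{pq}(\delta_s)\asymp n^{-\alpha/(4\alpha+2+\beta)},\qquad
\mathcal R_\alpha^{pq}(\mathrm{Leb})\asymp\begin{cases}n^{-1/4},&\beta<2,\\ n^{-(1+\alpha)/(4\alpha+2+\beta)},&\beta>2.\end{cases}
$$

For $\alpha=1/2$ and $\beta=0$ we recover the rates $n^{1/8}$ and $n^{1/4}$. A joint burst, $\beta<0$, gives a spot rate between $n^{1/8}$ and $n^{1/6}$. Under a severe dry-up, the smoothness of volatility enters the rate even for the integrated covariance. Gaïffas (2005) studies pointwise rates for such designs in ordinary regression.

### 4.2 Multifractal Trading

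Multiplicative cascades are an established model for activity that clusters on all time scales; see Chen et al. (2013). Let $F^\pi$ be the binomial cascade, in which each dyadic interval passes the share $\pi\in(0,1)$ of its mass to its left half. For $\pi\ne1/2$, define $\tau$ and $\theta$ by

$$
\tau=1-\tfrac12\log_2\big(\pi(1-\pi)\big),\qquad(\pi/2)^\theta+\big((1-\pi)/2\big)^\theta=1 .
$$

The inequality of arithmetic and geometric means gives $\tau>2$ and $\theta>1/\tau$.

**Corollary 3.** *Let $F_1=F^\pi$ and $F_2=F^{1-\pi}$ with $\pi\ne1/2$. For Lebesgue-almost every $s$ and $p=1,2$,*

$$
\mathcal R_\alpha^{pp}(\delta_s)=n^{-\alpha/(\tau+2\alpha/\theta)+o(1)},\qquad
\mathcal R_\alpha^{12}(\delta_s)=n^{-\alpha/(\tau+2\alpha\tau)+o(1)} .
$$

*If instead $F_1=F_2=F^\pi$, the covariance has the same rate as the variances.*

Since $1/\theta<\tau$, the covariance of the mirrored assets is harder to estimate than either variance by a power of $n$. Noise thus does not neutralize a mismatch in trading activity that persists on all scales.

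## 5 Conclusions

In the model of Section 3.1, one explicit measure determines the optimal rates for the spot and the integrated covariance on every exogenous scheme. Up to a logarithm, it counts noise-adjusted refresh times. Under the conditions of Theorem 2, the local method of moments attains the Gaussian efficiency bound of its window without any local regularity of the times. Sharp constants for the integrated covariance on general schemes remain open, as does the extension to endogenous sampling.

## Appendix: Proofs

In A.1–A.3, $c$ and $C$ are positive constants depending only on $d$, $\Lambda$ and $R$. We write $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm tr}$ for the Hilbert–Schmidt and trace norms. Bounded functions act as multiplication operators, and $e_p$ is the $p$-th unit vector.

### A.1 The Information Measure

Let $L_p$ and $D_p$ be the blocks of $L$ and $D$ for asset $p$. Then $\Omega_p=L_pL_p^*+D_pD_p^\top$, and $G_p(t,u)$ is the kernel of the operator $G_p=L_p^*\Omega_p^{-1}L_p$. A vector $x\in\mathbb R^{n_p}$ defines the step function $\varphi=L_p^*x$. With $x_0=x_{n_p+1}=0$, its energy is

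$$
\mathcal E_p(\varphi)=x^\top\Omega_px=\int\varphi^2+\sum_{i=0}^{n_p}\eta_i^{(p)}(x_{i+1}-x_i)^2 .
$$

Thus $G_p$ is the Green function of a string. The role of the product of length and mass goes back to Kac and Krein (1958), and the use of adapted partitions to Birman and Solomyak (1967).

Fix $p,q$ and drop them from $m$, $M$ and $N$. Define the positive semi-definite form

$$
\mathcal K(f,g)=\operatorname{tr}(G_pfG_qg)=\iint G_p(t,u)G_q(t,u)f(t)g(u)\,dt\,du .
$$

It satisfies $\mathcal K(f,f)=\|\Omega_p^{-1/2}L_pfL_q^*\Omega_q^{-1/2}\|_{\rm HS}^2$. A superscript $J$ means that only the quotes in the interval $J$ are used, so that $M(J)=\mathcal K^J(1,1)$.

If $0<\mu_r(J)<\infty$, define the ramp $\psi_J^r(t)=\mu_r(J\cap[0,t))/\mu_r(J)$. If $\mu_r(J)=\infty$, let $\psi_J^r$ be the unit step at a noise-free quote in $J$. In both cases, the jumps of the ramp contribute $1/\mu_r(J)$ to the energy.

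**Lemma 1.** *Let $J$ be an interval and let $J_1,\dots,J_K$ be disjoint intervals.*

*(i) The kernel of $G_p$ is non-negative, and $0\le G_p\le1$ as an operator. The operator $G_p-\sum_kG_p^{J_k}$ is positive semi-definite. Its rank is at most the number of returns whose endpoints do not lie in a common $J_k$.*

*(ii) We have $\sum_k\mathcal K^{J_k}(f,f)\le\mathcal K(f,f)\le\int f^2dm$. If $f$ is continuous, then $\mathcal K^J(f,f)\ge M(J)f(x)^2$ for some $x$ in the closure of $J$.*

*(iii) We have $\operatorname{tr}G_p^J\le|J|\mu_p(J)$, and hence $M(J)\le|J|\min_{r\in\{p,q\}}\mu_r(J)$.*

*(iv) Let $J$ consist of consecutive disjoint intervals $J^-,J^0,J^+$. If, for some $\lambda>0$, $|J^\pm|\le\lambda|J^0|$ and $\mu_r(J^\pm)\ge(\lambda|J^0|)^{-1}$ for $r=p,q$, then $M(J)\ge(1+4\lambda)^{-2}$.*

*Proof.* (i) A positive definite matrix with non-positive off-diagonal entries has an entrywise non-negative inverse. The bound $G_p\le1$ follows from $\Omega_p\ge L_pL_p^*$. By the Schur complement formula, deleting $j$ returns lowers $G_p$ by a positive semi-definite operator of rank at most $j$. Returns within different $J_k$ share no quote, so the remaining covariance matrix is block diagonal.

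(ii) The map $(G,G')\mapsto\operatorname{tr}(GfG'f)$ is monotone in each positive semi-definite argument, which gives the first inequality. The second follows from $2f(t)f(u)\le f(t)^2+f(u)^2$, since the kernel is non-negative and symmetric. Finally, if $M(J)>0$, Cauchy–Schwarz gives $\mathcal K^J(f,f)\ge\mathcal K^J(f,1)^2/M(J)$. Here $\mathcal K^J(f,1)/M(J)$ is an average of $f$ over $J$ with non-negative weights.

(iii) The value $G_p^J(t,t)$ is the supremum of $\varphi(t)^2/\mathcal E_p(\varphi)$ over step functions generated by the returns in $J$. Bounding $|\varphi(t)|$ by the sum of the absolute jumps and using Cauchy–Schwarz gives $G_p^J(t,t)\le\mu_p(J)$.

(iv) The function $\varphi_r=\psi_{J^-}^r-\psi_{J^+}^r$ takes values in $[0,1]$ and equals one almost everywhere on $J^0$. Its energy is at most $(1+4\lambda)|J^0|$. Since $G_r^J\ge\varphi_r\otimes\varphi_r/\mathcal E_r(\varphi_r)$, we obtain $M(J)\ge(\int\varphi_p\varphi_q)^2/(\mathcal E_p(\varphi_p)\mathcal E_q(\varphi_q))$. ∎

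By (ii), applied within an interval, $M$ is superadditive. By the minimality in (2), the interior $I^\circ$ of every cell satisfies

$$
|I|\min_{r\in\{p,q\}}\mu_r(I^\circ)\le1. \tag{9}
$$

**Lemma 2.** *Let $\bar G_r=L_r^*(L_rL_r^*+D_r\Gamma_rD_r^\top)^{-1}L_r$, computed from the quotes in $W$. Then $\|\bar G_p\bar G_q\|_{\rm tr}\le C(N(W)+1)$.*

*Proof.* Delete the at most $2(N+2)$ returns of asset $r$ that do not lie in the interior of one cell. Then set to zero the entries of $\Gamma_r$ that link different cells. This changes at most $C(N+1)$ rows, because $\Gamma_r$ has bandwidth $R$. Hence $\bar G_r-\sum_k\bar G_r^{I_k^\circ}$ has rank at most $C(N+1)$ and norm at most one. It follows that

$$
\|\bar G_p\bar G_q\|_{\rm tr}\le C(N+1)+\sum_k\min_{r\in\{p,q\}}\operatorname{tr}\bar G_r^{I_k^\circ}.
$$

Since $\bar G_r^J\le\Lambda G_r^J$, each summand is at most $\Lambda$ by Lemma 1(iii) and (9). ∎

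*Proof of Proposition 1.* Partition $[0,1]$ into $W$ and the two intervals beside it. By Lemma 1(i), decoupling these intervals changes each of $G_p$ and $G_q$ by at most 2 in trace norm. Since $m(W)=\operatorname{tr}(1_WG_pG_q)$, the first claim follows. Lemma 2 with uncorrelated noise gives the upper bound on $M(W)$.

For the lower bound, call $I_k$, $1<k<N$, balanced if neither neighbor is more than twice as long. Let $K$ be the number of balanced cells. A balanced cell and its neighbors satisfy Lemma 1(iv) with $\lambda=2$. At least $K/3$ of these triples are disjoint, so $M(W)\ge K/243$.

Let each unbalanced cell point to a neighbor that is more than twice as long. Two neighbors cannot point to each other. A run of unbalanced cells therefore consists of cells pointing left followed by cells pointing right. In both parts the lengths change geometrically, so the run has at most $2\log_2(|W|/\ell)$ cells. Thus $N+1\le C(K+1)\log(2|W|/\ell)$. ∎

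Proposition 1, Lemma 1(iii) and (9) show that

$$
m(I)\le5\quad\text{for every cell }I. \tag{10}
$$

The next lemma adapts the pre-averaged Hayashi–Yoshida construction to the cells.

**Lemma 3.** *Let $U$ be an interval with cells $I_1,\dots,I_{N+1}$, and put $I_0=\emptyset$. For bounded $f$,*

$$
\Big|\int_Uf\Big|\le C\Big(\mathcal K^U(f,f)\sum_k|I_k|^2\Big)^{1/2}+\int_{I_1\cup I_N\cup I_{N+1}}|f| .
$$

*Proof.* We may assume $N\ge3$ and use only the quotes in $U$. For $1\le k<N$, put $\varphi_k^r=\psi_{I_k}^r-\psi_{I_{k+1}}^r=L_r^*x_k^r$. By (2), $\mathcal E_r(\varphi_k^r)\le2(|I_k|+|I_{k+1}|)$. The function

$$
w=\Big(\sum_k\varphi_k^p\Big)\Big(\sum_l\varphi_l^q\Big)=\sum_{|k-l|\le1}\varphi_k^p\varphi_l^q
$$

takes values in $[0,1]$, vanishes outside $U$ and equals one on $I_2\cup\dots\cup I_{N-1}$. With $\Xi=\sum_{|k-l|\le1}x_k^p(x_l^q)^\top$,

$$
\Big|\int wf\Big|=\big|\operatorname{tr}(\Xi^\top L_pfL_q^*)\big|\le\|\Omega_p^{1/2}\Xi\,\Omega_q^{1/2}\|_{\rm HS}\,\mathcal K^U(f,f)^{1/2}.
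$$

We have $(x_k^r)^\top\Omega_rx_{k'}^r=0$ for $|k-k'|\ge2$. The squared Hilbert–Schmidt norm is therefore at most $C\sum_k|I_k|^2$. ∎

### A.2 Proof of Theorem 1

Let $\Omega_0=\operatorname{diag}(\Omega_p)$. For a symmetric matrix $Q$, put $|Q|_0=\|\Omega_0^{1/2}Q\Omega_0^{1/2}\|_{\rm HS}$. Let $\Phi_Q(t,u)$ be the matrix-valued step kernel of $\Phi_Q=L^*QL$, and define

$$
Z(Q)=y^\top Qy-\operatorname{tr}(QD\Gamma D^\top)-\int_0^1\langle\Phi_Q(t,t),\Sigma_t\rangle\,dt .
$$

**Lemma 4.** *For deterministic $Q$, $\mathbb E|Z(Q)|\le C|Q|_0$. If $b=0$, then $\mathbb EZ(Q)^2\le C\,\mathbb E|Q|_0^2$. The latter also holds if $Q$ is $\mathcal F_a$-measurable and involves only returns after time $a$.*

*Proof.* Let $b=0$ and $\Theta=D^\top QD$. Itô's formula gives

$$
Z(Q)=2\int_0^1\Big(\int_0^t\Phi_Q(t,u)\,dX_u\Big)^{\!\top}dX_t+2\int_0^1(L^*QD\xi)(t)^\top dX_t+\big(\xi^\top\Theta\xi-\operatorname{tr}(\Theta\Gamma)\big). \tag{11}
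$$

The operators $\Omega_0^{-1/2}L$ and $\Omega_0^{-1/2}D$ are contractions. Hence $\Phi_Q$, $L^*QD$ and $\Theta$ have Hilbert–Schmidt norms at most $|Q|_0$. Itô's isometry now bounds the first two terms. Given $Q$, the third term has variance

$$
2\operatorname{tr}(\Theta\Gamma\Theta\Gamma)+\sum_{i,j,k,l}\Theta_{ij}\Theta_{kl}\operatorname{cum}(\xi_i,\xi_j,\xi_k,\xi_l).
$$

The cumulants are bounded. They vanish unless all four indices belong to one asset and lie within distance $3R$. So this variance is at most $C\|\Theta\|_{\rm HS}^2$.

For general $b$, Girsanov's theorem gives an equivalent measure without drift, under which the density of the original measure has second moment at most $C$. The law of the noise is unchanged, and Cauchy–Schwarz gives the first claim. ∎

Define $\tilde\omega(\nu)$ as in (5), but with the constraint $\mathcal K(f,f)\le1$ in place of $\int f^2dm\le1$. For $\alpha=0$, both moduli are taken over measurable $f$, and $\|f\|_0$ is the supremum norm. By Lemma 1(ii), $\omega\le\tilde\omega$.

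**Step 1: $\mathcal R_\alpha^{pq}(\nu)\asymp\tilde\omega(\nu)$ for $\alpha\in[0,1]$.** This step follows the modulus method of Donoho (1994).

For the lower bound, let $f$ be admissible for $\tilde\omega$. Take $b=0$ and Gaussian noise, and compare $\Sigma_t=E_d$ with $\Sigma_t=E_d+cf(t)(e_pe_q^\top+e_qe_p^\top)$. For small $c$, both models belong to $\mathcal P_\alpha$. Both covariance matrices of $y$ lie between $\Lambda^{-1}\Omega_0$ and $\Lambda\Omega_0$. The Kullback–Leibler divergence between the laws of $y$ is therefore at most $Cc^2\mathcal K(f,f)$. The initial levels add arbitrarily little divergence if $X_0$ is an independent Gaussian vector with large variance. Le Cam's two-point bound gives $\mathcal R_\alpha^{pq}(\nu)\ge c\int f\,d\nu$.

For the upper bound, let $\mathcal H$ be the finite-dimensional Hilbert space of classes $[f]$ modulo the null space of $\mathcal K$. Equip pairs $(f,[g])$ with the norm $\max\{\|f\|_\alpha,\mathcal K(g,g)^{1/2}\}$. On the subspace of pairs $(f,[f])$, the functional $\int f\,d\nu$ has norm $\tilde\omega(\nu)$. Its Hahn–Banach extension provides a bounded function $g$ with

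$$
\mathcal K(g,g)^{1/2}+\sup_{\|f\|_\alpha\le1}\Big|\int f\,d\nu-\mathcal K(g,f)\Big|\le\tilde\omega(\nu). \tag{12}
$$

Let $y_r$ be the returns of asset $r$, and let $Q$ be the symmetric matrix with

$$
y^\top Qy=y_p^\top\Omega_p^{-1}L_p\,g\,L_q^*\Omega_q^{-1}y_q .
$$

Then $|Q|_0^2\le\mathcal K(g,g)$. The estimator $T=y^\top Qy-\operatorname{tr}(QD\Gamma D^\top)$ has error $Z(Q)+\Delta$, where $\Delta=\mathcal K(g,\Sigma^{(pq)})-\int\Sigma^{(pq)}d\nu$. The function $f(t)=\mathbb E[\operatorname{sign}(\Delta)\Sigma_t^{(pq)}]$ has $\|f\|_\alpha\le2\Lambda$, and $\mathbb E|\Delta|=\mathcal K(g,f)-\int f\,d\nu$. By (12) and Lemma 4, the risk of $T$ is at most $C\tilde\omega(\nu)$.

**Step 2: the spot covariance.** Let $\rho\le1$ be the right-hand side of (6), and put $W_h=[s-h,s+h]\cap[0,1]$. Let $f$ be admissible for $\tilde\omega$. If $m(W_h)\ge8$, then $M(W_h)\ge m(W_h)/2$. Lemma 1(ii) then gives $x\in W_h$ with $f(x)^2\le2/m(W_h)$. Hence

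$$
|f(s)|\le h^\alpha+3\big(1+m(W_h)\big)^{-1/2}.
$$

This is trivially true if $m(W_h)<8$, so $\tilde\omega(\delta_s)\le3\rho$.

Conversely, choose $h^\alpha=\rho/2$. The definition of $\rho$ gives $m(W_h)\le4/\rho^2$. Thus $f(t)=\frac12(h^\alpha-|t-s|^\alpha)_+$ is admissible for $\omega$, and $\omega(\delta_s)\ge\rho/4$. This proves (6), and (5) for $\nu=\delta_s$.

**Step 3: the integrated covariance for $\alpha>0$.** We must show $\tilde\omega\le C\omega$ for $\nu=\mathrm{Leb}$. If $m([0,1])<5$, the constant $1/3$ is admissible for $\omega$, while $\tilde\omega\le1$. Otherwise, partition $[0,1]$ into intervals $J_k$ with $5\le m(J_k)\le10$. Write $l_k=|J_k|$, and note that $M(J_k)\ge1$.

Let $f$ be admissible for $\tilde\omega$. By Lemma 1(ii), there are points $x_k$ in the closures of the $J_k$ with $\sum_kf(x_k)^2\le1$. Let $f_0$ interpolate $f$ linearly between these points and be constant beyond the outer ones. Then $\|f_0\|_\alpha\le C$ and $\int f_0^2\,dm\le30$, so $\int f_0\le C\omega$. The remainder $f_1=f-f_0$ vanishes at each $x_k$. Hence

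$$
\mathcal K(f_1,f_1)\le C,\qquad|f_1|\le Cl_k^\alpha\ \text{ on }J_k. \tag{13}
$$

Suppose that $0\le a_k\le l_k^\alpha$ and $\sum_ka_k^2\le1$. The sum of the tent functions of height $a_k$ on $J_k$ has Hölder norm at most $C$, and its square has $m$-integral at most 10. Therefore

$$
\sum_ka_kl_k\le C\omega. \tag{14}
$$

If $\sum_kl_k^{2\alpha}\le1$, take $a_k=l_k^\alpha$. Then (13) and (14) give $\int|f_1|\le C\omega$, as required.

Otherwise, choose $\lambda>0$ such that $a_k=\min(\lambda l_k,l_k^\alpha)$ satisfies $\sum_ka_k^2=1$. Then $1/\lambda\le\sum_ka_kl_k\le C\omega$. Call $J_k$ short if $\lambda l_k\le l_k^\alpha$, and long otherwise. Every long interval is longer than every short one, and

$$
\sum_{\rm short}l_k^2\le\lambda^{-2}\le C\omega^2,\qquad\sum_{\rm long}l_k^{1+\alpha}\le C\omega. \tag{15}
$$

By (13), the long intervals contribute at most $C\omega$ to $\int f_1$.

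Apply Lemma 3 to $f_1$ on each maximal run $U$ of short intervals. By (10), each cell of $U$ meets at most three of the $J_k$. Thus the squared cell lengths in $U$ sum to at most $3\sum_{J_k\subset U}l_k^2$. By Cauchy–Schwarz, Lemma 1(ii), (13) and (15), the first terms in Lemma 3 add up to at most $C\omega$ over all runs.

Each boundary term is at most $C\bar l^{\,1+\alpha}$, where $\bar l$ is the largest short length. The number of runs exceeds the number of long intervals by at most one. So the boundary terms add up to at most $C\sum_{\rm long}l_k^{1+\alpha}+C\bar l\le C\omega$, again by (15). This proves (5).

**Step 4: no smoothness.** Let $\rho$ now be the right-hand side of (7). Lemma 3 with $U=[0,1]$ gives $\tilde\omega\le C\rho$. By (10), the function equal to $|I_k|/(\sqrt5\rho)$ on $I_k$ is admissible for $\omega$. Its integral is $\rho/\sqrt5$. ∎

### A.3 Proofs of Theorem 2, Corollary 1 and Proposition 2

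All operators now refer to $W_n=[a,a+h]$, and we drop the index $n$. Stable convergence and convergence in probability are preserved by an equivalent change of measure on $\mathcal F$, so we may assume $b=0$. By Lévy's characterization, we may also take $\sigma=\Sigma^{1/2}$.

Let $\mathcal S=\{S:(2\Lambda)^{-1}E_d\le S\le2\Lambda E_d\}$. For $S\in\mathcal S$, put

$$
H_S=\mathcal I_S^{-1}A,\qquad Q_S=\tfrac12\Omega(S)^{-1}LH_SL^*\Omega(S)^{-1},\qquad G(S)=L^*\Omega(S)^{-1}L .
$$

**Step 1: uniform bounds.** The matrix $\Omega_0^{-1/2}\Omega(S)\Omega_0^{-1/2}$ has spectrum in $[(2\Lambda)^{-1},2\Lambda]$ and is 1-Lipschitz in $S$ for the operator norm. Moreover,

$$
\|\Omega_0^{-1/2}LHL^*\Omega_0^{-1/2}\|_{\rm HS}^2=\sum_{p,q}M_{pq}\,(H^{(pq)})^2=:\|H\|_M^2 .
$$

Relative to $\|\cdot\|_M$, the form $\mathcal I_S$ is therefore bounded, coercive and Lipschitz in $S$, uniformly over schemes. The dual norm of $A$ is $\bar v^{1/2}$. Consequently, for $S,S'\in\mathcal S$,

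$$
\begin{gathered}
v(S)\asymp\bar v,\qquad|Q_S|_0^2\le C\bar v,\qquad\|H_S\|^2\le C\bar v/M_*,\\
\bar v^{-1/2}|Q_S-Q_{S'}|_0+\bar v^{-1}|v(S)-v(S')|\le C\|S-S'\|.
\end{gathered} \tag{16}
$$

**Step 2: the bias.** Write $\Phi_S=\Phi_{Q_S}=\frac12G(S)H_SG(S)$. For constant symmetric $H$, we have $\operatorname{tr}(\Phi_SH)=\mathcal I_S(H_S,H)=\langle A,H\rangle$. Hence (3) gives

$$
\langle A,\hat\Sigma(S)-\Sigma_s\rangle=Z(Q_S)+\int_W\langle\Phi_S(t,t),\Sigma_t-\Sigma_s\rangle\,dt. \tag{17}
$$

The last term is at most $\|\Phi_S\|_{\rm tr}\sup_{t\in W}\|\Sigma_t-\Sigma_s\|$ in absolute value. We claim that

$$
\|\Phi_S\|_{\rm tr}\le C\kappa^{d_*}\|A\|. \tag{18}
$$

The resolvent identity gives $G(S)=TG(E_d)$, where $T=1-G(S)(S-E_d)$ has norm at most $C$ and $G(E_d)=\operatorname{diag}(\bar G_p)$. For $j=(p,q)$ with $p\le q$, let $H^j=e_pe_q^\top+e_qe_p^\top$ and $M_j=M_{pq}$. Lemma 2 yields

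$$
\|G(S)H^jG(S)\|_{\rm tr}\le C\|\bar G_p\bar G_q\|_{\rm tr}\le C\kappa M_j. \tag{19}
$$

Consider the $d_*\times d_*$ matrices $\mathbf I=(\mathcal I_S(H^i,H^j))$ and $\mathbf M=\operatorname{diag}(M_j)$. By (19), the entries of $\mathbf I\mathbf M^{-1}$ are bounded by $C\kappa$. By coercivity, its determinant is at least $c$. Cramer's rule bounds the entries of $\mathbf M\mathbf I^{-1}$ by $C\kappa^{d_*-1}$. The coordinates of $H_S=\sum_jx_jH^j$ thus satisfy $M_j|x_j|\le C\kappa^{d_*-1}\|A\|$. A second application of (19) proves (18).

By (b), the last term of (17) is $o_P(\bar v^{1/2})$, uniformly on $\mathcal S$.

**Step 3: the pre-estimator.** Since $\bar v\le C\|A\|^2/M_*$, condition (b) implies

$$
\kappa^{d_*}\sup_{t\in W}\|\Sigma_t-\Sigma_s\|=o_P(M_*^{-1/2}).
$$

Also $\kappa\ge c$ by Lemma 2. Apply (16)–(18) and Lemma 4 with $S=E_d$ to each entry. This gives $\hat\Sigma(E_d)-\Sigma_a=O_P(M_*^{-1/2})$.

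With probability tending to one, $\tilde S$ is therefore one of the $3^{d_*}$ grid points equal or adjacent to the rounded value of $\Sigma_a$. These points are $\mathcal F_a$-measurable and lie within $CM_*^{-1/4}$ of $\Sigma_a$. Lemma 4 and (16), applied to each of them, yield

$$
\langle A,\hat\Sigma_s-\Sigma_s\rangle=Z(Q_{\Sigma_a})+o_P(\bar v^{1/2}).
$$

The assertions of the theorem about $v$ follow from (16).

Choose $\epsilon_n\to0$ such that $\sup_{t\in W}\|\sigma_t-\sigma_a\|\le\epsilon_n$ with probability tending to one. Replace $\sigma_t$ by $\sigma_a$ at the times in $W$ where this bound fails. With probability tending to one, the returns do not change. Let $Z^\circ$ be $Z(Q_{\Sigma_a})$ computed with volatility $\sigma_a$ throughout $W$. By (11) and Itô's isometry, the modified $Z(Q_{\Sigma_a})$ differs from $Z^\circ$ by at most $C\epsilon_n\bar v^{1/2}$ in $L^2$. It remains to study $Z^\circ$.

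**Step 4: constant volatility and Gaussian noise.** Let the spot covariance equal $S=S_n$, an arbitrary deterministic sequence in $\mathcal S$. For Gaussian noise, $Z(Q_S)$ is a weighted sum of independent centered $\chi_1^2$ variables, with variance $v(S)$. The weights are the eigenvalues of $\frac12\Omega(S)^{-1/2}LH_SL^*\Omega(S)^{-1/2}$. They are bounded by $C\|H_S\|=o(\bar v^{1/2})$. Hence $Z(Q_S)/v(S)^{1/2}\to\mathbf N(0,1)$.

**Step 5: constant volatility and general noise.** Let $\Theta=D^\top Q_SD$. We first show that, for each fixed $k$,

$$
\sum_{|i-j|\le k}\Theta_{ij}^2\le C(2k+1)\,\frac{\bar v}{M_*}\Big(1+\frac h{\eta_{\min}}\Big)=o(\bar v). \tag{20}
$$

Let $V=L^*\Omega(S)^{-1}D$, with columns $V_i\in L^2$. Then $|\Theta_{ij}|\le\|H_S\|\|V_i\|\|V_j\|$. By (16), it suffices to prove $\sum_i\|V_i\|^4\le C(1+h/\eta_{\min})$.

Put $\Psi=D^\top\Omega(S)^{-1}D$ and $P=\Gamma-\Gamma\Psi\Gamma$. The matrix $P$ is the error covariance of the best linear predictor of $\xi$ from $y$. We have

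$$
V^*SV=\Psi-\Psi\Gamma\Psi\le\Gamma^{-1}-\Psi=\Gamma^{-1}P\,\Gamma^{-1},
$$

because the two sides of the inequality differ by $(\Gamma^{-1}-\Psi)\Gamma(\Gamma^{-1}-\Psi)$. Thus $\|V_i\|\le C\sum_j|(\Gamma^{-1})_{ij}|P_{jj}^{1/2}$. The Neumann series for the banded matrix $\Gamma$ gives $|(\Gamma^{-1})_{ij}|\le Ce^{-c|i-j|}$. Young's inequality then yields $\sum_i\|V_i\|^4\le C\sum_jP_{jj}^2$.

Use the cells of the pair $(p,p)$ for the quotes of asset $p$. Predict the noise of a quote $j$ in a cell $I$ by its deviation from the $\mu_p$-weighted average of the quotes in $I$. This predictor is linear in $y$, so

$$
P_{jj}\le\min\big\{1,\ C\big(|I|+1/\mu_p(I)\big)/\eta_j\big\}.
$$

In a complete cell, $1/\mu_p(I)\le|I|$. By (9), its interior quotes contribute at most $C|I|^2\mu_p(I^\circ)/\eta_{\min}\le C|I|/\eta_{\min}$ to $\sum_jP_{jj}^2$. A quote at its right endpoint contributes at most $P_{jj}\le C|I|/\eta_{\min}$. In the incomplete cell, $|I|\le1/\mu_p(I)$, so its quotes satisfy $\sum_jP_{jj}^2\le\sum_jP_{jj}\le C$. A quote at $a$ contributes at most one. This proves (20).

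Next we use the replacement method for polynomial forms; compare Rotar' (1979). The variable $Z(Q_S)/v(S)^{1/2}$ is a centered quadratic form in $\xi$ and an independent standard Gaussian vector. By Steps 1 and 4, its matrix has bounded Hilbert–Schmidt norm and vanishing operator norm.

Fix $k>R$. Split each noise sequence into blocks of length $k-R$, separated by gaps of length $R$. For one of the $k$ possible offsets, the rows and columns of the gaps carry at most the fraction $2R/k$ of the squared Hilbert–Schmidt norm. Delete them, and delete the entries within each noise block. By (20) and the variance bound in Lemma 4, the centered form changes by at most $C/k+o(1)$ in mean square. This holds both for $\xi$ and for Gaussian noise with the same covariance.

The blocks are independent, and the remaining form is affine in each. Replace them one at a time by Gaussian blocks with the same covariance. In Taylor's formula for a test function with three bounded derivatives, the terms up to order two cancel. Let $r_i$ be the Euclidean norm of row $i$ of the matrix. The corresponding linear form has third absolute moment at most $Cr_i^3$, by finite dependence and the bound on fourth moments. The total replacement error is thus at most a constant, depending on $k$ and the test function, times

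$$
\sum_ir_i^3\le\max_ir_i\sum_ir_i^2\to0 .
$$

Letting $k\to\infty$ extends the conclusion of Step 4 to general noise.

**Step 6: stability.** Put $\zeta_n=Z^\circ/v(\Sigma_a)^{1/2}$, and let $g$ be bounded and continuous. Steps 4 and 5 hold for every sequence in $\mathcal S$, and hence uniformly on $\mathcal S$. So $\mathbb E[g(\zeta_n)\mid\mathcal F_a]$ converges uniformly to the standard normal expectation of $g$.

Let $U$ be bounded and $\mathcal F$-measurable, and write $U_t=\mathbb E[U\mid\mathcal F_t]$. By right-continuity of the filtration,

$$
\mathbb E[Ug(\zeta_n)]=\mathbb E[U_{a+h}\,g(\zeta_n)]=\mathbb E[U_s\,g(\zeta_n)]+o(1).
$$

Along the indices with $a=s$, this finishes the proof. If $a<s$, then $\mathbb E[g(\zeta_n)\mid\mathcal F_s]$ depends only on $\sigma_a$ and the Brownian increments on $[a,s]$. It is therefore $\mathcal F_{s-}$-measurable, and we may replace $U_s$ by $\mathbb E[U\mid\mathcal F_{s-}]$. By martingale convergence, we may replace the latter by $U_a$ at a cost of $o(1)$. This proves Theorem 2. ∎

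*Proof of Corollary 1.* In $n_p\hat c_j^{(p)}$, $j\ge1$, the terms involving $X$ have bounded second moment in total, because the durations sum to at most one. The pure noise terms have mean $(n_p-j)(2\gamma_j-\gamma_{j-1}-\gamma_{j+1})$ and variance $O(n_p)$, where $\gamma$ is the true noise autocovariance. Summation by parts gives $\hat\gamma_u^{(p)}-\gamma_u^{(p)}=O_P(n_p^{-1/2})$ for every scheme. Note that $n_p\ge M_{pp}\ge M_*$. Using unit variances changes $M_*$ only by a bounded factor.

Treat the autocovariances used in $\Omega(S)$ as additional coordinates of $S$. Near their true values, the working noise matrix is banded, with spectrum bounded above and below. Hence Lemma 2 and Steps 1–3 apply to the enlarged parameter.

The only new term comes from centering with $\hat\gamma$. It is bounded by

$$
\sum_pO_P(n_p^{-1/2})\sum_{\substack{|i-j|\le R\\ i,j\text{ in asset }p}}|\Theta_{ij}|\le O_P(1)\Big(\sum_{|i-j|\le R}\Theta_{ij}^2\Big)^{1/2}.
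$$

For the pre-estimator, this is $O_P(M_*^{-1/2})$ by (16). For the final estimator, it is $o_P(\bar v^{1/2})$ by (20) and the Lipschitz bound in (16). ∎

*Proof of Proposition 2.* Let $H=H_\Sigma/v(\Sigma)^{1/2}$, and let $\lambda_i$ be the eigenvalues of $\Omega(\Sigma)^{-1/2}LHL^*\Omega(\Sigma)^{-1/2}$. Then $\frac12\sum_i\lambda_i^2=1$. By (16), with $\Lambda$ enlarged if necessary, $\max_i|\lambda_i|\le C\|H\|\to0$. Under $\Sigma$, there are independent standard normal variables $z_i$ such that the log-likelihood ratio of $\Sigma_{n,u}$ equals

$$
\frac12\sum_i\Big(\frac{u\lambda_iz_i^2}{1+u\lambda_i}-\log(1+u\lambda_i)\Big)=\frac u2\sum_i\lambda_i(z_i^2-1)-\frac{u^2}2+o_P(1).
$$

The family is thus locally asymptotically normal with information one. By the Hájek–Le Cam theorem (van der Vaart, 1998, Chapters 8 and 9), the local asymptotic minimax squared risk for $u$ is at least one. Since $\langle A,\Sigma_{n,u}\rangle=\langle A,\Sigma\rangle+u\,v(\Sigma)^{1/2}$, the claim follows. ∎

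### A.4 Proofs of Corollaries 2 and 3

For an interval $J$, put $z_r(J)=n|J|F_r(J)/\eta$, where $F_r(J)$ is the mass of $J$, and let $z=\min(z_p,z_q)$. Then $|J|\mu_r(J)$ differs from $z_r(J)$ by at most $1/\eta$. Let $\lambda$ be a large constant.

*Proof of Corollary 2.* Cut $[0,1]$ at the points $s\pm(\lambda k^2/n)^{1/(2+\beta)}$, $k\ge0$. Apart from the two end pieces, the resulting intervals $J$ satisfy $z(J)\asymp\lambda$, and neighbors have comparable lengths. By Lemma 1(iii) and Proposition 1, each piece has $m(J)\le C$. By Lemma 1(iv), the union of any three consecutive inner pieces has $M\ge c$. Superadditivity of $M$ gives, for $h\le1$,

$$
1+m([s-h,s+h])\asymp1+(nh^{2+\beta})^{1/2}.
$$

The spot rate follows from (6), with $h=n^{-1/(4\alpha+2+\beta)}$.

Keep this $h$. The functions $cn^{-1/4}$ and $c(h^\alpha-|t-s|^\alpha)_+$ show that $\omega(\mathrm{Leb})\ge c(n^{-1/4}+h^{1+\alpha})$. Conversely, let $f$ be admissible. The spot bound gives $|f|\le Ch^\alpha$ on $[s-h,s+h]$. On the two remaining intervals, apply Lemma 3. By (9), each of their cells meets at most three of the pieces $J$. A piece at distance $x\ge ch$ from $s$ has length at most $C(nx^\beta)^{-1/2}$. Thus, for $\beta\ne2$,

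$$
\int f\le Ch^{1+\alpha}+C\Big(n^{-1/2}\int_{ch}^1x^{-\beta/2}dx\Big)^{1/2}\le C\big(n^{-1/4}+h^{1+\alpha}\big).
$$

The term $h^{1+\alpha}$ dominates exactly when $\beta>2$. ∎

*Proof of Corollary 3.* Start from a dyadic interval $J_0$ with $z(J_0)>\lambda$, and bisect until $z\le\lambda$. Each bisection multiplies $z$ by a factor between $\min(\pi,1-\pi)/2$ and $1/2$. The stopped intervals and their outer quarters therefore have $z\asymp\lambda$. By Lemma 1(iii), Lemma 1(iv) and Proposition 1, $1+m(J_0)$ has the order of the number $K$ of stopped intervals.

If $F_p=F_q$, the sum of $z(J)^\theta$ is preserved by bisection, so $K\asymp z(J_0)^\theta$. This is the spectral exponent of self-similar strings found by Fujita (1987).

For the mirrored pair, each bisection multiplies $(z_1z_2)^{1/2}$ by exactly $2^{-\tau}$. Since $z\le(z_1z_2)^{1/2}$, we get $K\le C(z_1(J_0)z_2(J_0))^{1/(2\tau)}$. Conversely, let $j$ be the largest even integer with $z(J_0)2^{-j\tau}>\lambda$. At depth $j$, at least $2^j/(j+1)$ descendants have equally many left and right steps. None of them has been stopped. Hence $K\ge c\,z(J_0)^{1/\tau}/\log n$.

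For almost every $s$, both binary digits have frequency $1/2$. The dyadic interval of level $j$ containing $s$ then has $z_r=n2^{-j(\tau+o(1))}$ for $r=1,2$. It also contains a neighborhood of $s$ of radius $2^{-j(1+o(1))}$. Consequently, for $0<x<1/\tau$,

$$
m\big([s-n^{-x},s+n^{-x}]\big)=n^{\vartheta(1-x\tau)+o(1)},
$$

where $\vartheta=\theta$ if $F_p=F_q$ and $\vartheta=1/\tau$ for the mirrored pair. The two terms in (6) are monotone in $h$ and balance at $x=1/(\tau+2\alpha/\vartheta)$. ∎
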